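\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cond}{\stackrel{\mathcal D}{\to}}
\newcommand{\op}{o_{\PR}(1)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Limits to Detecting Spectral Breaks\\ when the Spike Direction Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"ornemann and Paul detect a break in a spiked eigenvalue from the eigenvalues of sequential sample covariance matrices, which they control on the scale $n^{-1/2}$. In their setting, the direction of the spike does not move. We determine how far this restriction can be relaxed. We consider $n$ independent Gaussian observations in dimension $p$, where $p/n\to y\in(0,1)$, with unit noise variance and one supercritical spike whose direction drifts with root mean square speed at most $L$.

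If $L=o(n^{-1/4})$, the law of the sequential eigenvalues is asymptotically unaffected. If $L\gg n^{-1/4}$, no test attains the rate $n^{-1/2}$. The smallest uniformly detectable break has the exact order $n^{-1/2}+(L/n)^{2/5}$ when $L$ stays strictly below a critical speed, and it does not tend to zero above that speed. We characterize the critical speed by a variational problem. For $n^{-1/4}\ll L\ll1$ and an upward break at a given time, we find the exact asymptotic maximin power among all tests, with the initial eigenvalue either known or locally unknown, and we construct a test that attains it.
\end{abstract}

MSC2020 subject classifications: Primary 62H15, 62C20; secondary 60B20.

\section{Introduction}

A principal component has a strength and a direction. In the spiked covariance model \cite{johnstone}, with dimension proportional to sample size, the two behave very differently. Above the phase transition \cite{bbp,bs}, the strength can be estimated at the rate $n^{-1/2}$, whereas the sample eigenvector keeps a positive angle to the true direction \cite{paul}.

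D\"ornemann and Paul \cite{dp} use the first fact to detect structural breaks. They prove a functional limit theorem, on the scale $n^{-1/2}$, for the spiked eigenvalues of $S_{n,t}=n^{-1}\sum_{i\le nt}x_ix_i^\top$, and they derive tests for a change in strength with the direction held fixed. Their alternative is phrased through eigenvalues alone. It is therefore natural to ask whether the direction could be left free to drift, at no cost in precision. We show that this is impossible, and we compute the cost.

\subsection{Related literature on change points and spiked models}

Besides \cite{dp}, sequential eigenvalue statistics are studied in \cite{hr,dd1,dd2,bao}, and minimax results for covariance change points are given in \cite{wyr,moen}. In these works the entire covariance matrix is constant in the absence of a break. Changes of eigenvalues are separated from changes of eigenvectors in \cite{ktu}, in low dimension. The closest work in purpose is by Koo, Wong and Zhong \cite{kwz}, who test for a break in factor variances while allowing a simultaneous break in the loadings. Their loadings are piecewise constant, and their factors are strong enough to be estimated consistently. Smoothly varying loadings of strong factors are estimated in \cite{mhs}. We know of no earlier minimax result for a break in a bounded spike with a drifting direction.

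Our proofs borrow several ideas. Hiding energy at high frequencies, and the parabolic weights that give sharp constants, come from quadratic functional estimation and nonparametric testing \cite{br,dn,ermakov}. Likelihood ratios for a spike against pure noise are analyzed in \cite{omh}, by truncated second moments in \cite{pwbm}, and through posterior replicas in \cite{ej}. Thresholds given by the top eigenvalue of an auxiliary operator occur for block-structured spikes \cite{mkk} and for communities that change over time \cite{ghasemian}. The path polynomials in Appendix~\ref{app_aux} are weighted versions of those in \cite{hs,kv}.

\subsection{An overview of our results}

All results concern one supercritical Gaussian spike and noise of unit variance.

\begin{enumerate}
\item \textit{The amount of drift that the existing theory tolerates}\\
Drift of speed $L=o(n^{-1/4})$ changes the joint law of all sequential eigenvalues by $o(1)$ in total variation. For $L\gg n^{-1/4}$, some breaks much larger than $n^{-1/2}$ cannot be told apart from drift by any test, even one that uses the full data.

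\item \textit{The optimal rate and the critical speed}\\
Strictly below a critical speed $L_c$, the minimax separation has the order $n^{-1/2}+(L/n)^{2/5}$. Above $L_c$, it is bounded away from zero. For fixed $L>0$, bounding any finite number of derivatives of the direction by $L$ does not restore the rate $n^{-1/2}$.

\item \textit{The exact power}\\
For $n^{-1/4}\ll L\ll 1$ and an upward break at a given time, we obtain the asymptotic maximin power in closed form. The initial eigenvalue may be known or locally unknown, and the optimal test needs no preliminary sample.
\end{enumerate}

\subsection*{Organization}
Section~\ref{sec_model} introduces the model, Section~\ref{sec_main} states the main results, and Section~\ref{sec_test} constructs the optimal test. The proofs are in Section~\ref{sec_proofs}. They use the lemmas of Section~\ref{sec_aux}, proved in Appendix~\ref{app_aux}, and a central limit theorem from Appendix~\ref{app_clt}.

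\section{The spiked covariance model with drift}\label{sec_model}

Let $p/n\to y\in(0,1)$. We observe $X=(x_1,\dots,x_n)$, where
\begin{equation}\label{model}
x_i=\sqrt{\theta_i}\,\xi_iv_i+z_i .
\end{equation}
The variables $\xi_i\sim N(0,1)$ and $z_i\sim N(0,I_p)$ are independent, and the $v_i$ are unknown unit vectors. Thus $\Sigma_i=I_p+\theta_iv_iv_i^\top$ has the spiked eigenvalue $1+\theta_i$. For a break fraction $\tau$, let $J_1=\{1,\dots,\lfloor n\tau\rfloor\}$ and $J_2=\{\lfloor n\tau\rfloor+1,\dots,n\}$, and suppose that $\theta_i=\theta^{(j)}$ on $J_j$. The law of $X$ is denoted by $P_{\theta^{(1)},\theta^{(2)},\tau,v}$. The path $v=(v_i)$ belongs to
\[
\V(L)=\Big\{v:\ \|v_i\|=1,\quad n\sum_{i<n}\|v_{i+1}-v_i\|^2\le L^2\Big\}.
\]
This class contains $(\gamma(i/n))_i$ for every curve $\gamma$ on the sphere with $\int_0^1\|\gamma'\|^2\le L^2$. An example is a uniform rotation through the angle $L$. By the Cauchy--Schwarz inequality,
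\begin{equation}\label{holder}
\|v_i-v_l\|\le L\sqrt{|i-l|/n},\qquad v\in\V(L).
\end{equation}
The case $L=0$ is the Gaussian one-spike model of \cite{dp}, up to a rotation that does not affect sample eigenvalues.

We use the following facts about the homogeneous model $\theta_i=\theta>\sqrt y$, $v_i=u$. Let $(\lambda_k,e_k)$ be the eigenpairs of $XX^\top/n$, in decreasing order. By \cite{bs,paul}, in probability,
\begin{equation}\label{facts}
\lambda_1\to\phi=(1+\theta)\Big(1+\frac y\theta\Big),\quad \lambda_2\to(1+\sqrt y)^2<\phi,\quad \ip{e_1}{u}^2\to\rho^2=\frac{\theta^2-y}{\theta(\theta+y)} .
\end{equation}
By \cite[Corollary 4 and Proposition 4]{noiry}, the measure $\sum_k\ip{e_k}{u}^2\delta_{\lambda_k}$ converges weakly, in probability, to a law whose only atom is at $\phi$. We set
\begin{equation}\label{def_q}
q=\frac{\theta^2-y}{\theta(1+\theta)}=\frac{\theta\rho^2}{1+\theta\rho^2}=\frac{\theta\rho^2\phi}{(1+\theta)^2}.
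\end{equation}

For matrices, $\|A\|$ and $\|A\|_F$ are the operator and Frobenius norms, $\ip AB=\tr A^\top B$, and $A^\circ$ is $A$ with its diagonal set to zero. Constants in $\lesssim$ and $\asymp$ depend only on quantities that are held fixed as $n\to\infty$. Tests may be randomized.

\section{Main results on the detection of spectral breaks}\label{sec_main}

Fix $\alpha,t_0\in(0,1/2)$ and $\Theta=[\underline\theta,\bar\theta]$ with $\sqrt y<\underline\theta<\bar\theta$. For $\theta^{(1)},\theta^{(2)}\in\Theta$, $\tau\in[t_0,1-t_0]$ and $v\in\V(L_n)$, all unknown, consider
\[
H_0:\ \theta^{(1)}=\theta^{(2)}\qquad\text{vs.}\qquad H_1(\delta):\ |\theta^{(2)}-\theta^{(1)}|\ge\delta .
\]
The minimax separation $\delta_n^*$ is the infimum of all $\delta$ for which some test has both error probabilities at most $\alpha$, uniformly over these parameters.

For a curve $\gamma$ on the unit sphere of some $\R^r$, let $\lambda(\gamma)$ be the largest eigenvalue of the integral operator on $L^2[0,1]$ with kernel $\ip{\gamma(s)}{\gamma(t)}^2$. Define
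\[
\Lambda(L)=\inf\Big\{\lambda(\gamma):\ r\in\mathbb N,\ \gamma\text{ absolutely continuous},\ \int_0^1\|\gamma'\|^2\le L^2\Big\}.
\]
The \emph{critical speed} $L_c$ is the solution of $\underline\theta^2\Lambda(L_c)=y$. By Lemma~\ref{lem_Lambda}, it is unique and positive, and
\[
c_*\Big(\frac{\underline\theta^2}{y}-\frac{25}{16}\Big)\le L_c\le c_*\frac{\underline\theta^2}{y},\qquad c_*=\frac{6\pi}{5^{3/2}} .
\]

\begin{theorem}\label{thm_rate}
\textup{(i)} If $\limsup L_n<L_c$, then $\delta_n^*\asymp n^{-1/2}+(L_n/n)^{2/5}$.

\textup{(ii)} If $\liminf L_n>L_c$, then $\liminf\delta_n^*>0$.
\end{theorem}

For slow drift we can identify the constant. Fix $\theta>\sqrt y$, $\tau\in(0,1)$ and $c>0$, and assume that
\begin{equation}\label{regime}
L_n\to0,\qquad n^{1/4}L_n\to\infty,\qquad \delta_n=c\,(L_n/n)^{2/5},\qquad \delta_n\le\eta_n\to0 .
\end{equation}
With $v\in\V(L_n)$ unknown, we test
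\begin{equation}\label{local}
H_0:\ \theta^{(2)}=\theta^{(1)}\qquad\text{vs.}\qquad H_1:\ \theta^{(2)}=\theta^{(1)}+\delta_n .
\end{equation}
As in \cite[Sections 4.1 and 4.2]{dp}, there are two cases.
\begin{itemize}
\item[(K)] The initial strength is known: $\theta^{(1)}=\theta$. We put $\ell=1-\tau$.
\item[(U)] It is only known that $|\theta^{(1)}-\theta|\le\eta_n$. We put $\ell=\tau(1-\tau)$.
\end{itemize}
Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{thm_sharp}
Assume \eqref{regime}. In both cases, the maximin power for \eqref{local} satisfies
\[
\sup_{\varphi:\ \sup_{H_0}\E\varphi\le\alpha}\ \inf_{H_1}\E\varphi\ \to\ \Phi(d-z_{1-\alpha}),\qquad d=\Big(\frac{3\pi}{5^{3/2}}\,\frac{q^2\,\ell^{3/2}\,c^{5/2}}{y\sqrt\theta}\Big)^{1/2}.
\]
\end{theorem}

The next result shows where drift begins to matter, and that smoothness does not remove its effect. A unit vector $u$ also denotes the constant path.

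\begin{proposition}\label{prop}
Let $\theta,\theta'\in\Theta$ and $\tau\in(0,1)$.

\textup{(i)} For $v\in\V(L)$, the laws of $X^\top X$ under $P_{\theta',\theta,\tau,v}$ and $P_{\theta',\theta,\tau,u}$ are at total variation distance at most $C\sqrt n\,L^2$.

\textup{(ii)} Fix $s\in\mathbb N$ and $\bar L<\infty$. There are $c_0,C>0$ such that the following holds for large $n$. If $n^{-1/4}\le L\le\bar L$, $0<c\le c_0$ and $\delta=c\,L^{2/(4s+1)}n^{-2s/(4s+1)}$, then there is a random smooth curve $\gamma$ on the unit sphere, with $\sup_t\|\gamma^{(j)}(t)\|\le L$ for $1\le j\le s$, such that $v_i=\gamma(i/n)$ satisfies
\[
\TV\big(\E_\gamma P_{\theta',\theta+\delta,\tau,v},\ P_{\theta',\theta,\tau,u}\big)\le Cc .
\]
\end{proposition}

\begin{remark}
\begin{enumerate}
\item All eigenvalues of all $S_{n,t}$ are functions of $X^\top X$. By part (i), limit theorems for them in the drift-free model remain valid when $L_n=o(n^{-1/4})$. The exponent is sharp. If $n^{1/4}L_n\to\infty$, apply part (ii) with $s=1$, $L=\min(L_n,1)$, $\theta'=\theta+\delta$ and $c\to0$ slowly. It follows that every test that is consistent against all drift-free breaks of size $\gg n^{-1/2}$ has maximal size over $\V(L_n)$ tending to one.
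\item The factor $q$ vanishes at the phase transition $\theta=\sqrt y$. In the proof, it is the absolute correlation of two independent posterior draws of the scores $(\xi_i)$.
\item The lower bounds hold in every larger model. The upper bounds are proved for \eqref{model}, with $L_n$ known. The test in Section~\ref{sec_test} runs in polynomial time, whereas the test used for Theorem~\ref{thm_rate}(i) involves an exponential search. We do not treat $L_n\to L_c$, and for $s\ge2$ we prove only the lower bound.
\end{enumerate}
\end{remark}

\section{A change-point test that allows for drift}\label{sec_test}

If $\Sigma=I+\theta vv^\top$, then $\theta=\|(\Sigma-I)u\|^2/u^\top(\Sigma-I)u$ for every $u$ that is not orthogonal to $v$. An inconsistent estimate of the direction is therefore enough to estimate $\theta$.

Let $\mathcal I$ be a set of $m$ indices in increasing order, let $\Delta$ be the $(m-1)\times m$ first difference matrix, and let $1\le W\le n$. Define the smoothing matrix, indexed by $\mathcal I$,
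\begin{equation}\label{def_k}
k=\big(I_m-(n/W)^2\Delta^\top\Delta\big)_+ ,
\end{equation}
where the positive part acts on the eigenvalues. For a unit vector $u$, put $f_i=(x_ix_i^\top-I_p)u$ and
\[
\mathcal N(\mathcal I,u)=\sum_{i\ne l\in\mathcal I}k_{il}\ip{f_i}{f_l},\qquad \mathcal D(\mathcal I,u)=\sum_{i\in\mathcal I}\ip{u}{f_i}.
\]

Under \eqref{regime}, we choose
\begin{equation}\label{def_W}
W^2=\frac{5\theta L_n^2}{\ell\delta_n},\qquad \sigma_n^2=\frac{16\,yW}{15\pi\, n\ell q^2}.
\end{equation}
A direct calculation gives
\begin{equation}\label{scales}
n\delta_n^2\asymp W\asymp(nL_n^4)^{1/5}\to\infty,\qquad d^2=\Big(\frac{4\delta_n}{5\sigma_n}\Big)^2=\frac{3\pi}{5}\,\frac{q^2n\ell\delta_n^2}{yW}.
\end{equation}
Take integers $B\to\infty$ with $B\le W^{1/4}$ and $B(L_n+\eta_n)\le1$. Split each of $J_1$ and $J_2$ into $B$ intervals $\mathcal I_b$, called blocks, whose sizes differ by at most one. Let $\hat u_b$ be a leading unit eigenvector of $\sum_{i\notin\mathcal I_b}x_ix_i^\top$, and set
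\[
\hat\theta_j=\frac{\sum_{\mathcal I_b\subset J_j}\mathcal N(\mathcal I_b,\hat u_b)}{\sum_{\mathcal I_b\subset J_j}\mathcal D(\mathcal I_b,\hat u_b)},\qquad
T_n=\begin{cases}\hat\theta_2-\theta&\text{in case (K)},\\ \hat\theta_2-\hat\theta_1-(1-\tau)\delta_n/5&\text{in case (U)}.\end{cases}
\]

\begin{theorem}\label{thm_test}
Assume \eqref{regime}. For the problem \eqref{local},
\[
\limsup_{n\to\infty}\sup_{H_0}\PR(T_n>\sigma_nz_{1-\alpha})\le\alpha,\qquad \liminf_{n\to\infty}\inf_{H_1}\PR(T_n>\sigma_nz_{1-\alpha})\ge\Phi(d-z_{1-\alpha}).
\]
\end{theorem}

\section{Proofs of Main Theorems}\label{sec_proofs}

\subsection{Outline of the proofs}

A small oscillation of $v$ moves part of the spike out of its average direction. To recover the part at frequencies below $W$, one must estimate the squared norm of about $pW$ coefficients, with an error of order $\sqrt{pW}/n$. The part above frequency $W$ can have size $L^2/W^2$. Balancing the two gives the rate.

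The main difficulty in Theorem~\ref{thm_sharp} is that neither the direction nor the scores can be estimated consistently, so revealing them loses the constant. We first expand the likelihood ratio as if they were known, and then compute its conditional expectation given $X$ through posterior replicas. Although the replicas are dependent, their joint law is invariant under permutations within blocks. This symmetry gives the required central limit theorem (Theorem~\ref{thm_clt}). The same theorem handles the dependence between the blocks in $T_n$.

We repeatedly use Pinsker's inequality, the convexity of the Kullback--Leibler divergence, and two standard bounds. If $Z$ is a standard Gaussian array, $M$ is independent of $Z$, $M'$ is an independent copy of $M$, and $e$ is uniform on the unit sphere of $\R^r$, then
\begin{equation}\label{basic}
\KL(M+Z\,\|\,Z)\le\log\E e^{\ip M{M'}},\qquad \E e^{\ip ae}\le e^{\|a\|^2/(2r)} .
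\end{equation}

\subsection{Proof of Proposition \ref{prop}}

\paragraph*{Part (i)}
We may take $u=v_1$. Write $v_i=c_iu+w_i$ with $w_i\perp u$. By \eqref{holder}, $\|w_i\|\le L$ and $0\le1-c_i\le L^2/2$. The law of $X^\top X$ is unchanged if all $w_i$ are replaced by $Ow_i$, where $O$ is a Haar rotation of $u^\perp$.

Condition on $\xi$ and compare with the constant path. The coordinate along $u$ contributes $O(L^4\|\xi\|^2)$ to the divergence. By \eqref{basic} and Jensen's inequality, the other coordinates contribute at most
\[
\log\E_O\exp\Big(\sum_i\theta_i\xi_i^2\ip{w_i}{Ow_i}\Big)\le\frac{(\sum_i\theta_i\xi_i^2\|w_i\|^2)^2}{2(p-1)} .
\]
Both contributions have expectation $O(nL^4)$.

\paragraph*{Part (ii)}
Let $\nu=(nL^4)^{1/(4s+1)}\ge1$, so that $\delta=cL^2\nu^{-2s}$ and $n\delta^2/\nu=c^2$. Take a smooth function $\psi$, supported in $[0,2]$, with $\psi(x)^2+\psi(x+1)^2=1$ on $[0,1]$. Put $\psi_b(t)=\psi(\nu(t-\tau)-b)$ for $0\le b\le\lceil\nu\rceil$, and $\chi=\sum_b\psi_b^2$. Then $\chi=0$ on $[0,\tau]$ and $\chi=1$ on $[\tau+1/\nu,1]$.

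Choose orthogonal subspaces $E_0,E_1\subset u^\perp$ of dimension $\lfloor(p-1)/2\rfloor$. Let the $e_b$ be independent and uniform on the unit sphere of $E_{b\bmod2}$. Define $\gamma$ by
\[
\sqrt{\theta+\delta}\,\gamma(t)=\sqrt{\theta+\delta(1-\chi(t))}\;u+\sqrt\delta\sum_b\psi_b(t)e_b .
\]
Then $\|\gamma(t)\|=1$. For $1\le j\le s$, we have $\|\gamma^{(j)}\|\lesssim\sqrt\delta\,\nu^j\le\sqrt c\,L$, which gives the derivative bounds if $c_0$ is small.

Given $\xi$, the data split into independent pieces. The coordinate along $u$ has the same law in both models, except at $O(n/\nu)$ indices. It contributes $O(n\delta^2/\nu)$ to the expected divergence. For each $b$, a further piece consists of the projections on $E_{b\bmod 2}$ of the $x_i$ with $\psi_b(i/n)\neq0$. By \eqref{basic}, it contributes
\[
O\Big(\frac{\delta^2}{p}\,\E\Big[\sum_i\xi_i^2\psi_b(i/n)^2\Big]^2\Big)=O(n\delta^2/\nu^2).
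\]
The remaining coordinates are pure noise in both models. The total is $O(n\delta^2/\nu)=O(c^2)$. \qed

\subsection{Proof of Theorem \ref{thm_rate}}

\paragraph*{Lower bound in (i)}
Without drift, a break of size $\delta$ has divergence $O(n\delta^2)$ from the null, so $\delta_n^*\gtrsim n^{-1/2}$. This suffices if $L_n<n^{-1/4}$. Otherwise, apply Proposition~\ref{prop}(ii) with $s=1$, $\theta'=\theta=\underline\theta$, $\tau=1/2$ and $Cc<1-2\alpha$.

\paragraph*{Upper bound in (i)}
Take $N$, $h$ and $\hat u$ from Lemma~\ref{lem_recovery} with $\beta=\alpha/4$. Let $\mathcal I$ consist of the multiples of $N$ up to $hn$. These observations have strength $\theta^{(1)}$ and are independent of $\hat u$.

We apply Lemma~\ref{lem_decomp} conditionally on $\hat u$. The squared increments of $v$ along $\mathcal I$ sum to at most $NL_n^2/n$, so $\mathcal B\lesssim nL_n^2/W^2$. On the event of Lemma~\ref{lem_recovery}, $\E[\mathcal D\mid\hat u]\gtrsim n$. By Chebyshev's inequality, with probability at least $1-\alpha/2$,
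\[
\Big|\frac{\mathcal N(\mathcal I,\hat u)}{\mathcal D(\mathcal I,\hat u)}-\theta^{(1)}\Big|\lesssim\sqrt{\frac Wn}+\frac{L_n^2}{W^2}.
\]
For $W=\max\{1,(nL_n^4)^{1/5}\}$, the error is at most $Cr_n$, where $r_n=n^{-1/2}+(L_n/n)^{2/5}$. Reversing time gives an estimator of $\theta^{(2)}$ with the same guarantee. Rejecting when the two estimators differ by more than $2Cr_n$ shows that $\delta_n^*\le5Cr_n$.

\paragraph*{Part (ii)}
Write $\theta=\underline\theta$. There is a fixed curve $\gamma$ in some $\R^r$ with $\theta^2\lambda(\gamma)<y$ and $\int\|\gamma'\|^2\le L_n^2$ for large $n$. Put $\gamma_i=\gamma(i/n)$ and $v_i=O\gamma_i$, where $O:\R^r\to\R^p$ is a uniformly random isometry. Let $\tau=1/2$ and let $\delta_n\to0$ be arbitrary. Denote by $P_0$ and $P_1$ the mixtures over $O$ with strengths $(\theta,\theta)$ and $(\theta,\theta+\delta_n)$. It suffices to show that $\TV(P_0,P_1)\to0$.

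Choose $\lambda'>\lambda(\gamma)$ and $\kappa>1$ with $\kappa^2\theta^2\lambda'<y$. The matrix $\int(\gamma\otimes\gamma)(\gamma\otimes\gamma)^\top$ has norm $\lambda(\gamma)$. By the law of large numbers, the event
\[
\Omega=\Big\{\xi:\ \frac1n\sum_i\xi_i^2(\gamma_i^\top G\gamma_i)^2\le\lambda'\|G\|_F^2\ \text{ for all }G\in\R^{r\times r}\Big\}
\]
has probability tending to one. Let $g_j$ be the density, with respect to pure noise, of the part of $P_j$ on which $\xi\in\Omega$. With primes denoting independent copies, the expectation of $g_jg_k$ under pure noise equals
\[
\E\big[1_\Omega(\xi)1_\Omega(\xi')e^{U_{jk}}\big],\qquad U_{jk}=\sum_ib_i\xi_i\xi_i'\ip{O\gamma_i}{O'\gamma_i},
\]
where the numbers $b_i=\theta+O(\delta_n)$ depend on $j,k$. We have $\E U_{00}^2=O(1)$ and $\E(U_{jk}-U_{00})^2=O(\delta_n^2)$.

Put $R=\sum_ib_i\xi_i\xi_i'\gamma_i\gamma_i^\top$. Diagonalize $R$ and apply \eqref{basic} successively to the images of its eigenvectors under $O'$. With $G$ a standard Gaussian $r\times r$ matrix, this gives
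\[
\E_{O,O'}e^{\kappa U_{jk}}\le\exp\Big(\frac{\kappa^2\|R\|_F^2}{2(p-r)}\Big)=\E_G\exp\Big(\frac{\kappa\ip GR}{\sqrt{p-r}}\Big).
\]
Integrating over $\xi'$, we obtain
\[
\E\big[1_\Omega(\xi)e^{\kappa U_{jk}}\big]\le\E_G\exp\Big(\Big(\frac{\kappa^2\theta^2\lambda'}{y}+o(1)\Big)\frac{\|G\|_F^2}{2}\Big)=O(1).
\]
Hence $1_\Omega(\xi)1_\Omega(\xi')(e^{U_{00}}-2e^{U_{01}}+e^{U_{11}})$ is uniformly integrable, and it tends to zero in probability. Therefore $\E(g_0-g_1)^2\to0$, and $\TV(P_0,P_1)\to0$. \qed

\subsection{Proof of Theorem \ref{thm_test}}

Put $\ell_1=\tau$, $\ell_2=1-\tau$ and $\epsilon=L_n+\eta_n$. We show that, along any sequence of parameters from $H_0\cup H_1$,
\begin{equation}\label{expansion}
\hat\theta_j-\theta^{(j)}=\sigma_n\sqrt{\ell/\ell_j}\,G_{n,j}-b_{n,j},\qquad (G_{n,1},G_{n,2})\cond N(0,I_2),
\end{equation}
where $0\le b_{n,j}\le(1+\op)\,\ell\delta_n/(5\ell_j)$ with probability tending to one. In both cases, this gives $T_n/\sigma_n\le G_n+\op$ under $H_0$ and $T_n/\sigma_n\ge4\delta_n/(5\sigma_n)+G_n+\op$ under $H_1$, with $G_n\cond N(0,1)$. The theorem then follows from \eqref{scales}.

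Let $U_b,\mathcal B_b,R_b,\mathcal D_b$ be the quantities of Lemma~\ref{lem_decomp} for $(\mathcal I_b,\hat u_b)$. Sums over $b$ run over the blocks in $J_j$.

\paragraph*{Coupling}
Let $x_i^0=\sqrt\theta\,\xi_iv_1+z_i$, and mark by a superscript $0$ everything computed from these vectors. Then $\|X-X^0\|\lesssim\epsilon\|\xi\|$. By \eqref{facts} and the Gaussian concentration of singular values, the matrix $n^{-1}\sum_{i\notin\mathcal I_b}x_i^0x_i^{0\top}$ has bounded norm and a top spectral gap bounded away from zero, except with exponentially small probability. The Davis--Kahan inequality gives $\E\|\hat u_b-\hat u_b^0\|^2\lesssim\epsilon^2$, for a choice of signs that does not affect the statistics. Together with \eqref{facts} and the invariance of $X^0$ under rotations fixing $v_1$, this yields
\begin{equation}\label{overlaps}
\E\big(|\ip{\hat u_b}{v_i}|-\rho\big)^2\to0,\qquad \E\ip{\hat u_b}{e}^2\lesssim\epsilon^2+\ip{v_1}e^2+1/p,
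\end{equation}
uniformly in $b$, $i$ and deterministic unit vectors $e$. By Lemma~\ref{lem_decomp},
\begin{equation}\label{denominator}
\sum_b\mathcal D_b=n\ell_j\theta\rho^2(1+\op),\qquad \sum_bR_b=O_{\PR}(\sqrt{nB}+BW)=o_{\PR}(n\sigma_n).
\end{equation}

\paragraph*{Analysis of the bias}
For $v_{i+1}\ne v_i$, let $e_i$ be the unit vector along $v_{i+1}-v_i$. It is orthogonal to $v_i+v_{i+1}$, so $|\ip{v_1}{e_i}|\le L_n$. Within block $b$, the means $\mu_i$ of Lemma~\ref{lem_decomp} satisfy
\[
\|\mu_{i+1}-\mu_i\|\le\theta^{(j)}\|v_{i+1}-v_i\|\big(|\ip{\hat u_b}{v_i}|+|\ip{\hat u_b}{e_i}|\big).
\]
By \eqref{overlaps}, the last factor tends to $\rho$ in $L^2$, uniformly in $b$ and $i$. Hence
\[
0\le\sum_b\mathcal B_b\le(1+\op)\,n\theta^2\rho^2L_n^2/W^2 .
\]
Dividing by $\sum_b\mathcal D_b$ and using \eqref{def_W} gives the bound on $b_{n,j}$.

\paragraph*{Analysis of the quadratic term}
Since $k$ is symmetric, $U_b-U_b^0=\sum_{i\ne l}k_{il}\ip{\bar f_i-\bar f_i^0}{\bar f_l+\bar f_l^0}$. Given the variables outside the block, terms belonging to different pairs $\{i,l\}$ are uncorrelated, and $\bar f_l+\bar f_l^0$ has a covariance matrix of bounded norm. Moreover, $\E\|f_i-f_i^0\|^2\lesssim p\epsilon^2$. Thus $\E(U_b-U_b^0)^2\lesssim p\epsilon^2W/B$, and
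\[
\sum_b(U_b-U_b^0)=O_{\PR}(\epsilon\sqrt{BpW})=o_{\PR}(\sqrt{pW}).
\]
We apply Theorem~\ref{thm_clt} to the arrays $A_b=(p^{-1/2}\ip{\bar f_i^0}{\bar f_l^0})^\circ_{i,l\in\mathcal I_b}$, with weights $k^\circ/\sqrt W$. The conditions on the weights follow from \eqref{k_norm}, $\|k^\circ\|\le1$ and $B\le W^{1/4}$. A permutation of the $x_i^0$ within one block changes none of the vectors $\hat u_b^0$, which gives (a).

Given $\hat u_b^0$, the $\bar f_i^0$ are i.i.d.\ and centered. By \eqref{cov_f}, the entries of $A_b$ above the diagonal are uncorrelated, with variance $(1+\theta\ip{\hat u_b^0}{v_1}^2)^2+O(1/p)$. They are Gaussian polynomials of degree four, so hypercontractivity gives (b). The variance bound for $U$-statistics gives (c), with $s_b=(1+\theta\rho^2)^2$.

By \eqref{k_norm} and the Cram\'er--Wold device, the sums $(pW)^{-1/2}\sum_bU_b^0$ for $j=1,2$ converge to independent centered normal variables with variances $16\ell_j(1+\theta\rho^2)^2/(15\pi)$. Together with \eqref{denominator} and \eqref{def_q}, this proves \eqref{expansion}. \qed

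\subsection{Proof of Theorem \ref{thm_sharp}}

Theorem~\ref{thm_test}, applied at levels slightly below $\alpha$, shows that the stated power is attained. We now bound the power of an arbitrary test. We keep $W$, the blocks and $\ell_j$, and write $\delta=\delta_n$ and $L=L_n$. Set
\[
(\delta^{(1)},\delta^{(2)})=(0,\delta)\ \text{ in case (K)},\qquad (\delta^{(1)},\delta^{(2)})=((1-\tau)\delta,\tau\delta)\ \text{ in case (U)}.
\]
Then $\delta^{(1)}+\delta^{(2)}=\delta$, $\ell_j\delta^{(j)}\le\ell\delta$ and $\sum_j\ell_j(\delta^{(j)})^2=\ell\delta^2$.

\paragraph*{Step 1: Three Gaussian mixtures}
Fix $\varepsilon\in(0,1)$ and put $\tilde W=(1-\varepsilon)W$. Let $K_j$ be the block diagonal $n\times n$ matrix that vanishes outside $J_j$ and is defined on $J_j$ as follows. On a block of size $m$, it is circulant, with eigenvalue proportional to
\[
\big(1-(2\pi rn/m)^2/\tilde W^2\big)_+
\]
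at the frequency $2\pi r/m$, for $-m/2<r\le m/2$. It is scaled to have diagonal entries $\delta^{(j)}$.

The integrals of $1-x^2$, $(1-x^2)^2$ and $x^2(1-x^2)$ over $[0,1]$ are $2/3$, $8/15$ and $2/15$. Since $mW/n\to\infty$ and $W/n\to0$, Riemann sums give
\begin{equation}\label{K_facts}
\begin{gathered}
\|K_j\|\lesssim\frac{n\delta}W,\qquad\sum_l(K_j)_{il}^2=(1+o(1))\frac{6\pi n(\delta^{(j)})^2}{5\tilde W}=O(1),\\
2n^2\big(\delta^{(j)}-(K_j)_{i,i+1}\big)=(1+o(1))\frac{\delta^{(j)}\tilde W^2}{5},
\end{gathered}
\end{equation}
uniformly for $i\in J_j$, where the last relation requires $i$ and $i+1$ to lie in one block. By \eqref{scales},
\begin{equation}\label{def_V}
\frac{\|K_j\|_F^2}{2p}\to V_j,\qquad q^2(V_1+V_2)=\frac{d^2}{1-\varepsilon}.
\end{equation}
The diagonal of $K_j$ does not contribute to this limit, since $n\delta^2=o(p)$.

Let $\vartheta_i=\theta-\delta^{(1)}$ on $J_1$ and $\vartheta_i=\theta$ on $J_2$. Let $u$ be uniform on the unit sphere. Denote by $Q_j$ the law of
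\[
x_i=\xi_i\big(\sqrt{\vartheta_i}\,u+w_i\big)+z_i,\qquad 1\le i\le n,
\]
where the $p$ rows of $(w_1,\dots,w_n)$ are i.i.d.\ $N(0,K_j/p)$ and independent of everything else. Denote by $Q$ the same law with $w=0$.

\paragraph*{Step 2: The mixtures are admissible}
We show that $Q_1$ is within $o(1)$, in total variation, of a mixture over $H_0$, and that $Q_2$ is within $o(1)$ of a mixture over $H_1$. If $\delta^{(j)}=0$, there is nothing to prove.

Let $\chi_i$ be the minimum of $1$ and $W^{3/2}/n$ times the distance from $i$ to the nearer endpoint of its block. There are $O(BnW^{-3/2})$ indices with $\chi_i<1$. First replace $w_i$ by $\chi_iw_i$. Given $(u,\xi)$, the rows of $X$ are independent Gaussian vectors, and their means are unaffected. For $\Sigma,\Sigma'\succeq I$, we have $\KL(N(0,\Sigma)\|N(0,\Sigma'))\le\|\Sigma-\Sigma'\|_F^2/2$. By \eqref{K_facts}, the expected divergence is of order at most
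\[
\frac1p\sum_{i,l}(1-\chi_i\chi_l)^2(K_j)_{il}^2\lesssim BW^{-3/2}\to0 .
\]

Next, put $a_i=\sqrt{\vartheta_i}\,u+\chi_iw_i$ and $v_i=a_i/\|a_i\|$. For $i\in J_j$, replace $a_i$ by $(\vartheta_i+\delta^{(j)})^{1/2}v_i$. Given $(u,w,\xi)$, this is a shift of the mean. Its expected divergence is of order at most
\[
\sum_{i\in J_j}\E\big(\|a_i\|^2-\vartheta_i-\delta^{(j)}\big)^2\lesssim\frac{n\delta}{p}+\delta^2BnW^{-3/2}\lesssim\delta+BW^{-1/2}\to0 .
\]
We have arrived at model \eqref{model} with a random path $v$. The strengths are $(\theta,\theta)$ for $j=1$, and $(\theta-\delta^{(1)},\theta+\delta^{(2)})$ for $j=2$.

It remains to check that $\PR(v\in\V(L))\to1$. We have $v_i=u$ outside $J_j$ and at the endpoints of all blocks. Since $\max_i\|w_i\|=\op$,
\[
n\sum_i\|v_{i+1}-v_i\|^2\le(1+\op)\frac{\mathcal E}{\theta},\qquad\mathcal E=n\sum_i\|\chi_{i+1}w_{i+1}-\chi_iw_i\|^2 .
\]
Minkowski's inequality, \eqref{K_facts} and \eqref{def_W} give
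\[
(\E\mathcal E)^{1/2}\le(1+o(1))\big(\ell\delta\tilde W^2/5\big)^{1/2}+O\big((B\delta W^{3/2})^{1/2}\big)=(1-\varepsilon+o(1))\sqrt\theta\,L .
\]
Finally, $\mathcal E$ is a sum of $p$ i.i.d.\ nonnegative Gaussian quadratic forms, so $\Var\mathcal E\le2(\E\mathcal E)^2/p$. The claim follows.

\paragraph*{Step 3: The likelihood ratio with known latent variables}
From now on, we work under $Q$. Let $Z$ have the columns $z_i=x_i-\sqrt{\vartheta_i}\xi_iu$, and let $\Psi=(\xi_i\xi_l(K_j)_{il}/p)_{i,l}$. Under $Q_j$, given $(u,\xi)$, the rows of $Z$ are i.i.d.\ $N(0,I+\Psi)$. The likelihood ratio $\mathcal L_j$ of $Q_j$ to $Q$ for the triple $(u,\xi,X)$ therefore satisfies
\[
\log\mathcal L_j=\frac12\tr\big[(Z^\top Z-pI)\Psi(I+\Psi)^{-1}\big]+\frac p2\tr\big[\Psi(I+\Psi)^{-1}-\log(I+\Psi)\big].
\]
By \eqref{K_facts}, $p\|\Psi\|_F^2$ has mean $2V_j+o(1)$ and variance $O(1/n)$. The second term is thus $-p\|\Psi\|_F^2/4+O(p\|\Psi\|_F^3)=-V_j/2+\op$. In the first term, replacing $\Psi(I+\Psi)^{-1}$ by $\Psi^\circ$ causes a centered error with conditional variance $O(p\|\Psi\|_F^4+p\sum_i\Psi_{ii}^2)=\op$. Hence
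\begin{equation}\label{lan}
\log\mathcal L_j=Y_j-\frac{V_j}2+\op,\qquad Y_j=\frac1{2p}\sum_{i\ne l}(K_j)_{il}\,\xi_i\xi_l\ip{z_i}{z_l}.
\end{equation}
The likelihood ratio for the observed data is $\bar{\mathcal L}_j=\E[\mathcal L_j\mid X]$.

\paragraph*{Step 4: Posterior replicas}
Given $X$, let $(u^a,\xi^a)$, $a=1,2,\dots$, be independent draws from the conditional law of $(u,\xi)$. Define $z_i^a$ and $Y_j^a$ from the $a$th draw. For each $a$, the triple $(u^a,\xi^a,Z^a)$ has the law of $(u,\xi,Z)$. We claim that, jointly for $j=1,2$ and finitely many $a$,
\begin{equation}\label{replicas}
Y_j^a\cond\sqrt{V_j}\,\big(qG_j+\sqrt{1-q^2}\,G_j^a\big),
\end{equation}
where all $G_j$ and $G_j^a$ are independent standard normal variables.

We apply Theorem~\ref{thm_clt} to linear combinations over $a$ of the arrays
\[
A_b^a=\big(p^{-1/2}\xi_i^a\xi_l^a\ip{z_i^a}{z_l^a}\big)^\circ_{i,l\in\mathcal I_b},
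\]
with coefficients that may depend on the segment $J_j$ containing the block. The weights are the blocks of $K_j^\circ/(2\sqrt p)$. By \eqref{K_facts}, they have squared Frobenius norm $O(1/B)$ and operator norm $O(W^{-1/2})$. Condition (a) holds because $\vartheta_i$ is constant on blocks. Condition (b) holds for each $a$ by hypercontractivity, and hence for linear combinations.

For (c), fix a block of size $m$ and two labels $a,a'$. Put $g_i=\xi_i^a\xi_i^{a'}$ and $M=(p^{-1}\ip{z_i^a}{z_l^a}^2-1)^\circ$. For $i\ne l$, the differences $\ip{z_i^a}{z_l^a}-\ip{x_i}{x_l}$ have bounded moments of every order, and the same is true for $a'$. Therefore
\[
\ip{A_b^a}{A_b^{a'}}=\Big(\sum_{i\in\mathcal I_b}g_i\Big)^2+g^\top Mg+O_{L^1}\big(m+m^2p^{-1/2}\big).
\]
For four distinct indices, the normalized inner products $p^{-1/2}\ip{z_i^a}{z_l^a}$ along a cycle converge, with all moments, to independent standard normal variables. Hence $\E\tr M^4=o(m^4)$, and H\"older's inequality gives $\E|g^\top Mg|=o(m^2)$. It follows that $m^{-2}\ip{A_b^a}{A_b^{a'}}$ converges in $L^1$, uniformly in $b$. The limit is $1$ if $a=a'$. If $a\ne a'$, it is $q^2$ by Lemma~\ref{lem_overlap}. This proves (c), and \eqref{replicas} follows from \eqref{def_V}.

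\paragraph*{Conclusion}
For $T>0$, let $F_j(x)=\min(e^{x-V_j/2},T)$. The mixed moments of the bounded variables $\E[F_j(Y_j)\mid X]$, $j=1,2$, are expectations of products over distinct replicas. By \eqref{replicas}, these two variables converge jointly in law to
\[
\E\big[F_j\big(\sqrt{V_j}(qG_j+\sqrt{1-q^2}G_j^1)\big)\,\big|\,G_j\big],\qquad j=1,2 .
\]
Since $\E\mathcal L_j=1$, \eqref{lan} implies $\lim_{T\to\infty}\limsup_n\E|\mathcal L_j-F_j(Y_j)|=0$. Consequently,
\[
(\bar{\mathcal L}_1,\bar{\mathcal L}_2)\cond\big(e^{q\sqrt{V_j}G_j-q^2V_j/2}\big)_{j=1,2}.
\]
The limits have mean one, so the $\bar{\mathcal L}_j$ are uniformly integrable. By Step 2, every test $\varphi$ of level $\alpha$ satisfies, for each $t>0$,
\[
\inf_{H_1}\E\varphi\le t\alpha+\E_Q(\bar{\mathcal L}_2-t\bar{\mathcal L}_1)_++o(1).
\]
Let $n\to\infty$ and minimize over $t$. By the Neyman--Pearson lemma, the result is the optimal power for testing the mean $(q\sqrt{V_1},0)$ against $(0,q\sqrt{V_2})$ for a bivariate normal vector with identity covariance. By \eqref{def_V}, this power is $\Phi(d/\sqrt{1-\varepsilon}-z_{1-\alpha})$. Letting $\varepsilon\to0$ completes the proof. \qed

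\section{Auxiliary Results}\label{sec_aux}

The first lemma justifies the definition of the critical speed.

\begin{lemma}\label{lem_Lambda}
The function $\Lambda$ is continuous and strictly decreasing, with $\Lambda(0)=1$. For $L>0$, we have $(25/16+L/c_*)^{-1}\le\Lambda(L)\le c_*/L$.
\end{lemma}

The second describes the statistics of Section~\ref{sec_test}.

\begin{lemma}\label{lem_decomp}
Let $u$ be a fixed unit vector and suppose that $\theta_i=\theta=O(1)$ on $\mathcal I=\{i_1<\dots<i_m\}$. Put $\mu_i=\E f_i=\theta\ip u{v_i}v_i$ and $\bar f_i=f_i-\mu_i$. Then $\E\mathcal D=\theta\sum_i\ip u{v_i}^2$, $\Var\mathcal D\lesssim m$, and
\[
\mathcal N-\theta\mathcal D=U-\mathcal B+R,\qquad U=\sum_{i\ne l}k_{il}\ip{\bar f_i}{\bar f_l},
\]
where $\E U^2\lesssim pW$, $\E R^2\lesssim m+W^2$ and $0\le\mathcal B\le(n/W)^2\sum_{r<m}\|\mu_{i_{r+1}}-\mu_{i_r}\|^2$. If $mW/n\to\infty$ and $W/n\to0$, then
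\begin{equation}\label{k_norm}
\|k^\circ\|_F^2=(1+o(1))\frac{8mW}{15\pi n}.
\end{equation}
\end{lemma}

The third is the source of the factor $q$ in the lower bound.

\begin{lemma}\label{lem_overlap}
In Step 4 of the proof of Theorem~\ref{thm_sharp},
\[
\max_b\E\Big|\Big(\frac1{|\mathcal I_b|}\sum_{i\in\mathcal I_b}\xi_i^1\xi_i^2\Big)^2-q^2\Big|\to0 .
\]
\end{lemma}

The last provides a direction correlated with the spike at every speed below $L_c$.

\begin{lemma}\label{lem_recovery}
Let $0<L<L_c$ and $\beta\in(0,1)$. There are $N\in\mathbb N$, $h\in(0,t_0/2]$, $c_1>0$ and a randomized unit vector $\hat u$, computed from the $x_i$ with $N\nmid i$, such that for large $n$
\[
\PR\big(|\ip{\hat u}{v_i}|\ge c_1\text{ for all }i\le hn\big)\ge1-\beta .
\]
This holds uniformly in $v\in\V(L)$, $\theta^{(1)},\theta^{(2)}\in\Theta$ and $\tau\in[t_0/2,1]$.
\end{lemma}

\appendix

\section{A CLT for blockwise exchangeable arrays}\label{app_clt}

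Let $\mathcal H_m$ be the space of symmetric $m\times m$ matrices with zero diagonal. The variance formula in the following proof is a form of Mantel's \cite{mantel}.

\begin{theorem}\label{thm_clt}
For $1\le b\le B$, let $k_b\in\mathcal H_{m_b}$ be deterministic and let $A_b\in\mathcal H_{m_b}$ be random. Suppose that $B\to\infty$, $\min_bm_b\to\infty$, $\max_b\|k_b\|_F^2\lesssim1/B$ and $\sum_b\|k_b\|\to0$. Assume that:
\begin{itemize}
\item[(a)] the joint law of $(A_1,\dots,A_B)$ is unchanged when a permutation is applied to the rows and columns of any single $A_b$;
\item[(b)] $\E\ip H{A_b}^4\lesssim\|H\|_F^4$, uniformly in $b$ and $H\in\mathcal H_{m_b}$;
\item[(c)] $\max_b\E|m_b^{-2}\|A_b\|_F^2-s_b|\to0$ for some bounded deterministic numbers $s_b$.
\end{itemize}
If $2\sum_bs_b\|k_b\|_F^2\to V$, then $\sum_b\ip{k_b}{A_b}\cond N(0,V)$.
\end{theorem}

\begin{proof}
For $m\ge4$, let $\Pi$ be the orthogonal projection of $\mathcal H_m$ onto the matrices with zero row sums. Its kernel is the $m$-dimensional space of matrices $H_a=(a_i+a_l)^\circ$. We have $\ip k{H_a}=2\ip a{k\mathbf1}$ and $\|H_a\|_F^2\ge2(m-2)\|a\|^2$, so $\|k-\Pi k\|_F\le2\|k\|$. By (b), we may replace $k_b$ by $\Pi k_b$. Applying (b) to an orthonormal basis of the kernel also gives $\E\|A_b-\Pi A_b\|_F^2\lesssim m_b$.

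By (a), we may apply independent uniform permutations to the $A_b$. Given the original arrays, the summands are then independent. The range of $\Pi$ is the absolutely irreducible representation of the symmetric group with partition $(m-2,2)$, of dimension $m(m-3)/2$. By Schur orthogonality, the $b$th summand has conditional mean zero and conditional variance
\[
\frac{2\,\|\Pi k_b\|_F^2\,\|\Pi A_b\|_F^2}{m_b(m_b-3)} .
\]
By (c), the sum of these variances tends to $V$ in probability. By (a) and (b), the sum of the conditional fourth moments has expectation $O(1/B)$. Lyapunov's theorem, applied conditionally, gives the result.
\end{proof}

\section{Proofs of Auxiliary Results}\label{app_aux}

\begin{proof}[Proof of Lemma \ref{lem_Lambda}]
For $a\in[0,1]$, the kernel of the curve $(\sqrt a\,\gamma_1,\sqrt{1-a}\,\gamma_2)$ is pointwise at most the corresponding convex combination of the two kernels. The kernels are nonnegative, so $\Lambda$ is a convex function of $L^2$.

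Let $t_j$, $j\ge0$, be the squared norms of the coefficients of $\gamma$ in the cosine basis. Then $\sum t_j=1$, $\sum\pi^2j^2t_j\le L^2$, and
\[
\lambda(\gamma)\ge\iint\ip{\gamma(s)}{\gamma(t)}^2\,ds\,dt\ge\sum_jt_j^2 .
\]
Since $t_0\ge1-L^2/\pi^2$ for these coefficients, $\Lambda(L)\to1=\Lambda(0)$ as $L\to0$. With $k_j=(1-\pi^2j^2/(5L^2))_+$, we have $\sum k_jt_j\ge4/5$ and $\sum k_j^2\le1+8\sqrt5L/(15\pi)$. The Cauchy--Schwarz inequality gives the stated lower bound.

For the upper bound, let $g$ be the probability density proportional to $(1-\omega^2/(5L^2))_+$. Its second moment is $L^2$. Take $\gamma(t)=r^{-1/2}(\cos\omega_jt,\sin\omega_jt)_{j\le r}$, where $r^{-1}\sum\omega_j^2\le L^2$ and the empirical law of the $\omega_j$ tends to $g$. The kernels converge uniformly to $\hat g(s-t)^2$, where $\hat g$ is the characteristic function of $g$. The operator with this kernel has norm at most $\int_\R\hat g^2=2\pi\int g^2=c_*/L$.

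A positive convex function that tends to zero is strictly decreasing, and it is continuous on $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_decomp}]
Wick's formula gives
\begin{equation}\label{cov_f}
\operatorname{cov}(f_i)=(u^\top\Sigma_iu)\Sigma_i+\Sigma_iuu^\top\Sigma_i ,
\end{equation}
which has bounded norm. The matrix $\Delta^\top\Delta$ has the eigenvalues $4\sin^2(\pi r/(2m))$, $0\le r<m$, and cosine eigenvectors with entries bounded by $\sqrt{2/m}$. Hence
\[
0\preceq k\preceq I,\qquad I-k\preceq(n/W)^2\Delta^\top\Delta,\qquad\tr k\le1+\frac{mW}{2n},\qquad k_{ii}\le\frac{2\tr k}m .
\]
A Riemann sum for $\|k\|_F^2$, together with the last bound, gives \eqref{k_norm}. Since $\|\mu_i\|^2=\theta\ip u{\mu_i}$, the decomposition holds with
\[
\mathcal B=\sum_{i,l}(I-k)_{il}\ip{\mu_i}{\mu_l},\qquad R=2\sum_{i\ne l}k_{il}\ip{\bar f_i}{\mu_l}-\theta\sum_i\ip u{\bar f_i}-\sum_ik_{ii}\|\mu_i\|^2 .
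\]
The bounds on $\mathcal B$ follow from those on $I-k$. By independence, \eqref{cov_f} and $\|k^\circ\|\le1$, the variances of $R$ and $\mathcal D$ are $O(m)$. Finally, $|\E R|\lesssim\tr k\lesssim W$ and $\E U^2\lesssim p\|k\|_F^2\lesssim pW$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_overlap}]
Given $X$, the density of $u$ on the sphere is proportional to $\exp(nu^\top Hu/2)$, where
\[
H=\frac1n\sum_i\frac{\vartheta_i}{1+\vartheta_i}x_ix_i^\top .
\]
Given $(u,X)$, the $\xi_i$ are independent and normal, with means $\sqrt{\vartheta_i}\ip{x_i}u/(1+\vartheta_i)$ and variances $1/(1+\vartheta_i)$. For $J\in\{J_1,J_2\}$ and $S_J=|J|^{-1}\sum_{i\in J}x_ix_i^\top$, it follows that
\begin{equation}\label{segment}
\frac1{|J|}\sum_{i\in J}\xi_i^1\xi_i^2=\frac{\theta}{(1+\theta)^2}\ip{u^1}{S_Ju^2}+\op .
\end{equation}

Let $e_1,e_2,\dots$ be the eigenvectors of $H$, in decreasing order of the eigenvalues. Couple the data with $x_i^0=\sqrt\theta\,\xi_iu+z_i$. Then $(1+\theta)H/\theta$ differs from $X^0X^{0\top}/n$ by $\op$ in operator norm, and $S_J$ differs from its homogeneous version by $\op$. The facts in Section~\ref{sec_model} now give, in probability,
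\[
\ip u{e_1}^2\to\rho^2,\qquad\max_{k\ge2}\ip u{e_k}^2\to0,\qquad e_1^\top S_Je_1\to\phi .
\]
For the second limit, note that the eigenvalues with $k\ge2$ stay in a compact set on which the limiting spectral measure has no atoms. For the third, note that the leading right singular vector of $X^0$ is uniformly distributed, up to sign.

By symmetry under sign changes of the coordinates, $\E[uu^\top\mid X]$ is diagonal in the basis $(e_k)$. Its restriction to $e_1^\perp$ has norm at most $\E[\max_{k\ge2}\ip u{e_k}^2\mid X]=\op$. Since $u^1$ and $u^2$ are conditionally independent and $\|S_J\|=O_{\PR}(1)$,
\[
\ip{u^1}{S_Ju^2}=\ip{u^1}{e_1}\ip{u^2}{e_1}\,e_1^\top S_Je_1+\op .
\]
By \eqref{def_q}, the square of \eqref{segment} tends to $q^2$ in probability. The products $\xi_i^1\xi_i^2$, $i\in J$, are exchangeable and have bounded moments. Their average over a block of size $m$ therefore differs from their average over $J$ by $O(m^{-1/2})$ in $L^2$. Uniform integrability completes the proof.
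\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_recovery}]
We generate many starting vectors, amplify each one by a polynomial in the data, and select among the results on held-out observations.

\paragraph*{The kernel}
Let $T=\{i\le n:\ i\not\equiv0,-1\bmod N\}$, with $N\ge3$. Put $a_i=\sqrt{\theta_i}v_i$, $\Gamma_{il}=\ip{a_i}{a_l}$ and $A=(\Gamma_{il}^2/n)_{i,l\in T}$. This matrix is positive semidefinite by the Schur product theorem. Let $\lambda=\|A\|\le\bar\theta^2$.

Interpolating $v$ along great circles gives a curve with $\int\|\gamma'\|^2\le L^2+o(1)$. The kernels of such curves are equicontinuous and $\Lambda$ is continuous, so
\[
\lambda\ge\underline\theta^2(1-2/N)\Lambda(L)-o(1).
\]
Since $L<L_c$, we can fix $N$ and $\varrho<1$ such that $y/\lambda\le\varrho$ for large $n$. The columns of $A$ have norm $O(n^{-1/2})$, which gives
\begin{equation}\label{row_sums}
\sum_i(A^s)_{i1}\le C\lambda^s\qquad\text{for all }s\ge1 .
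\end{equation}

Let $\psi\ge0$ be a leading eigenvector of $A$ with $\|\psi\|^2=n$. The equation $A\psi=\lambda\psi$ gives $\max_i\psi_i\lesssim1$, and hence $\sum_i\psi_i\gtrsim n$. By \eqref{holder}, we can split $T$ into a bounded number of nearly equal stretches such that $\ip{v_i}{v_l}\ge1/2$ whenever $i$ and $l$ lie in the same or in adjacent stretches. On one stretch, $\sum\psi_i\gtrsim n$. The eigenvalue equation then gives $\psi_i\gtrsim1$ on that stretch and on its neighbors. Iterating, we obtain $\psi_1\gtrsim1$.

\paragraph*{The candidates}
Let $\epsilon\in(0,1)$ be fixed below, and choose $D$ with $\varrho^{D/2}\le\epsilon$. In the rest of the proof, constants denoted by $C$ or $c_j$ do not depend on $\epsilon$ or $D$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to fixed $\epsilon$ and $D$.

Draw $\lceil e^{\epsilon^2p}\rceil$ independent seeds $g\sim N(0,I_p/p)$. A single seed satisfies
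\[
\|g\|\le2,\qquad\max_i|\ip g{v_i}-\epsilon\ip{v_1}{v_i}|\le p^{-1/4}
\]
with probability $e^{-\epsilon^2p/2+o(p)}$, as one sees by splitting $g$ along $v_1$ and $v_1^\perp$. With probability tending to one, the list contains such a good seed.

Cut $\{1,\dots,n\}$ into $\lceil\log n\rceil$ nearly equal intervals, and cut it at one further arbitrary point. Consider all symmetric matrices $w$ that are constant on products of the resulting cells, with entries in $(\log n)^{-1}\mathbb Z\cap[-\bar\theta,\bar\theta]$. There are $e^{o(n)}$ of them, and by \eqref{holder} one satisfies $\max_{i,l}|w_{il}-\Gamma_{il}|=o(1)$. For every pair $(g,w)$, compute
\[
F=n^{-D}\sum w_{1i_D}w_{i_Di_{D-1}}\cdots w_{i_2i_1}w_{i_11}\,(x_{i_D}x_{i_D}^\top-I)\cdots(x_{i_1}x_{i_1}^\top-I)\,g,
\]
where the sum runs over distinct $i_1,\dots,i_D\in T$. The candidates are the vectors $F/\|F\|$ with $F\ne0$.

\paragraph*{Analysis of a good candidate}
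Condition on a good seed and take $w=\Gamma+o(1)$. Then
\begin{equation}\label{mean_F}
\ip{v_1}{\E F}=\frac{\epsilon}{\theta_1}\,n(A^{D+1})_{11}+o(1)\ge\frac\epsilon{\theta_1}\lambda^{D+1}\psi_1^2-o(1)\ge c_2\epsilon\lambda^D-o(1).
\end{equation}
Write $x_ix_i^\top-I=a_ia_i^\top+\Xi_i$, where $\Xi_i=x_ix_i^\top-\Sigma_i$. Expand $F=\sum_SF_S$, where $S\subset\{1,\dots,D\}$ is the set of positions that carry a factor $\Xi$. Thus $F_\emptyset=\E F$.

Let $|S|=r\ge1$ and $M\in\{I,v_1v_1^\top\}$. In $\E F_S^\top MF_S$, a pair of index tuples contributes only if the two tuples have the same set of indices at the positions in $S$. There are $O(n^{2D-r})$ such pairs. Each gives a product of $2r$ factors $\Xi$, separated by $2r-1$ deterministic matrices, which we call links. The central link contains $M$. Every link has bounded norm, and it is either the identity or of rank at most one. We have
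\[
\E(\Xi_i)_{ab}(\Xi_i)_{cd}=(\Sigma_i)_{ac}(\Sigma_i)_{bd}+(\Sigma_i)_{ad}(\Sigma_i)_{bc}.
\]
The expectation for a given pair is therefore a sum of $2^r$ terms. Each term is a bounded bilinear form times a product of traces, and every link is used once. A trace is $O(p)$, and it is $O(1)$ if it contains a link of rank at most one.

A link can be alone in a trace only if its two neighbors have the same index, which is possible only for the central link. Hence there are at most $r$ traces. If there are exactly $r$, the central link is alone and all other links occur in traces in pairs. Working outward from the center, this forces the two tuples to agree at the positions in $S$ and the pairing to be nested. Such a term has order $p^r$ only if every link is the identity, that is, if $M=I$ and $S=S_r=\{D-r+1,\dots,D\}$. All other terms together contribute $O(n^{-2D}n^{2D-r}p^{r-1})=O(1/n)$.

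It follows that $\Var\ip{v_1}F\to0$, and that $\E\|F_S\|^2\to0$ for nonempty $S$ other than the $S_r$. In the nested term, every trace is $p+O(1)$. Dropping the requirement of distinct indices changes its sum by $O(1/n)$. Thus
\[
\E\|F_{S_r}\|^2=y^r\sum_j(A^r)_{1j}\,h_{j,D-r}^\top\Sigma_jh_{j,D-r}+o(1),
\]
where $h_{j,0}=\Gamma_{j1}g$ and $h_{j,s}=\epsilon\theta_1^{-1/2}\sum_i\Gamma_{ji}(A^s)_{i1}a_i$ for $s\ge1$. Also, $F_\emptyset=h_{1,D}+o(1)$. By \eqref{row_sums}, $\|h_{j,s}\|\le C\epsilon\lambda^s$ for $s\ge1$. Using \eqref{row_sums} again, with $y/\lambda\le\varrho$, we get
\[
(\E\|F\|^2)^{1/2}\le C\lambda^D\Big(\epsilon\sum_{r<D}\varrho^{r/2}+\varrho^{D/2}\Big)+o(1)\le C\epsilon\lambda^D+o(1).
\]
Together with \eqref{mean_F} and Markov's inequality, this shows that some candidate $u$ satisfies $\ip u{v_1}\ge c_3$, with probability at least $1-\beta/2$. The constant $c_3$ depends on $\beta$, but not on $\epsilon$.

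\paragraph*{Selection}
Choose $h\le t_0/2$ with $L\sqrt h\le c_3/8$. Let $\hat u$ be the candidate that maximizes the average of $\ip u{x_i}^2-1$ over the indices $i\le hn$ with $i\equiv-1\bmod N$. These observations are independent of the candidates.

By \eqref{holder}, the mean of this score is at least $\theta^{(1)}(7c_3/8)^2$ if $\ip u{v_1}\ge c_3$. It is at most $\theta^{(1)}(5c_3/8)^2$ if $|\ip u{v_1}|\le c_3/2$. By Bernstein's inequality, a given score deviates from its mean by more than $\underline\theta c_3^2/8$ with probability at most $e^{-c_4n}$. There are at most $e^{\epsilon^2p+o(n)}$ candidates, and we now fix $\epsilon^2<c_4$. By a union bound, $|\ip{\hat u}{v_1}|>c_3/2$ with probability at least $1-\beta$ for large $n$. The lemma follows with $c_1=3c_3/8$.
\end{proof}

\end{document}
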